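# Jacobian Regularization Decides Neural Collapse in Nonlinear Deep Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Equilibrium Model (DEQ) represents an input by the fixed point of a single layer. Neural Collapse ($\mathcal{NC}$) in such models has so far been analyzed for a linear layer, free features and two class sizes. We treat contractive ReLU DEQs end to end, on arbitrary distinct inputs with arbitrary class frequencies, under cross-entropy, weight decay and Jacobian regularization. Let $\gamma$ weigh the Jacobian penalty and $\lambda$ the decay of the feedback matrix. Under an explicit smallness condition on both, we compute the optimal value exactly and find a sharp law for near-optimal networks. Classes of frequency above $\lambda/\gamma$ collapse onto mutually orthogonal rays. When there are at least two such classes, each sample of a class below the threshold is stored as a combination of two of these rays. Its loss still tends to zero, so minority collapse does not occur. The proof uses a determinantal point process to round the network to a sparse binary code.

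## 1 Introduction

An implicit layer defines its output by an equation. The Deep Equilibrium Model [2] solves a fixed-point equation, so the effective depth of its computation is not bounded by its number of parameters. DEQs tend to lose stability during training, and a standard remedy is to penalize the Frobenius norm of the Jacobian at the equilibrium [3].

Neural Collapse [4] describes the features of many trained classifiers: each class shrinks to a point, and these points form a regular simplex. Class imbalance distorts this picture. Sufficiently rare classes become indistinguishable, which is called *minority collapse* [5].

Sun and Shi [1] connected the two subjects. They asked whether DEQs collapse and whether they handle imbalance better than explicit networks. They analyzed a linear DEQ in a layer-peeled model, concluded that minority collapse persists there, and left more complex DEQs and general imbalance open.

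We address both problems, without free features. The nonlinearity changes the answer. In a linear DEQ the Jacobian is the feedback matrix itself, so penalizing it only adds weight decay. In a ReLU DEQ, weight decay charges once for each direction that the network amplifies, while the Jacobian penalty charges each time a sample uses that direction. The optimal representation is therefore a code adapted to the class frequencies.

Our contributions are:

- **An exact solution.** We determine the optimal value of the nonconvex end-to-end problem. It depends on the data only through the class frequencies.
- **A sharp law for $\mathcal{NC}$.** Every minimizing sequence collapses if and only if the rarest class has frequency greater than $\lambda/\gamma$. The squared distance to collapse is at most linear in the optimality gap, with constants independent of the width, the sample size and the inputs.
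- **Superposition instead of minority collapse.** Rare classes lose their own dimensions but remain correctly classified, at every imbalance ratio.
- **Determinantal rounding.** We express both Frobenius penalties exactly as expected sizes of random sets of neurons. This reduces the lower bound to counting.

## 2 Background and related works

We consider $N$ samples $(x_i,y_i)$ from $K\ge3$ classes, with frequencies $\pi_1\ge\dots\ge\pi_K>0$. Put $\pi_k=0$ for $k>K$. The inputs are distinct, satisfy $\|x_i\|\le1$, and share a positive last coordinate, which supplies a bias. We write $\mathbb E_k$ for the average over class $k$. For a matrix or vector $M$, the symbol $M_S$ denotes $M$ with all rows outside $S$ set to zero.

### 2.1 Deep Equilibrium Models

A ReLU DEQ of width $D$ computes

$$z_i=\operatorname{ReLU}(Wz_i+Ux_i) \tag{1}$$

and outputs the logits $Vz_i$. The rows of $V$ are $v_1,\dots,v_K$. Except in Theorem 4.4, we require $\|W\|_{\rm op}<1$, so that (1) has a unique solution. With $S_i=\operatorname{supp}z_i$ and $\operatorname{ReLU}'(0)=0$, the Jacobian of the layer at the equilibrium is $J_i=W_{S_i}$.

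Bai, Koltun and Kolter [3] introduced the penalty $\|J_i\|_F^2$ to improve stability and speed. We know of no earlier result on the class geometry that it selects.

### 2.2 Neural Collapse

Feature norms diverge in our problem, so we study the normalized features $u_i=z_i/\|z_i\|$, with $u_i=0$ if $z_i=0$.

**Definition 2.1.** A sequence of networks *collapses* if there are orthonormal vectors $\mu_1,\dots,\mu_K$, depending on the network, with $\max_i\|u_i-\mu_{y_i}\|\to0$.

This includes variability collapse ($\mathcal{NC}1$). It also includes $\mathcal{NC}2$, because an orthonormal family minus its mean is a simplex equiangular tight frame (ETF). Alignment of weights with features ($\mathcal{NC}3$) is stated separately.

### 2.3 Layer-peeled and end-to-end models

With free features, imbalanced geometry and minority collapse are analyzed in [5, 6, 7]. Dang et al. [8] obtain orthogonal class means, and self-duality up to class scales, for free nonnegative features. In deeper models a low-rank bias competes with $\mathcal{NC}$ [9, 10]. The view of weight decay as a price per dimension at large depth comes from Jacot [11].

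The closest end-to-end results concern wide networks with deep linear heads [12], and ResNets and transformers whose depth tends to infinity on balanced data [13]. As in [13], our upper bound reads the data at vanishing cost. Our architecture has fixed size, and our theorems cover arbitrary frequencies and both sides of the transition.

The word *superposition* is from [14]. Determinantal rounding has been used in approximation algorithms, for example in [16].

## 3 Comparison under balanced setting

### 3.1 $\mathcal{NC}$ in explicit neural networks

Take a ReLU network with $L$ hidden layers, trained with cross-entropy and weight decay at least $\beta_0>0$ on every layer. We allow any further nonnegative penalty on the hidden layers that vanishes at zero.

Comparison with the zero network shows that, at a global minimizer, every layer has squared norm at most $\log K/\beta_0$. The features are then $M$-Lipschitz and bounded by $M=(\log K/\beta_0)^{L/2}$, whatever the width and the data. In particular, sufficiently close inputs with different labels cannot both be fitted with small loss.

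### 3.2 $\mathcal{NC}$ in Deep Equilibrium Models

A DEQ obeys no such bound, since feedback of norm close to one amplifies without limit. Let $\ell_i$ be the cross-entropy of sample $i$ and $\mathcal L=\frac1N\sum_i\ell_i$. For $\gamma,\lambda,\beta>0$ we minimize

$$\mathcal F=\mathcal L+\frac{\gamma}{N}\sum_i\|J_i\|_F^2+\lambda\|W\|_F^2+\beta R,\qquad R=\|U\|_F^2+\|V\|_F^2. \tag{2}$$

For integers $n\ge2$, put $g(n)=\lambda n+\gamma\big(1+\sum_{k>n}\pi_k\big)$, and define

$$\mathcal F^\star=\min_{n\ge2}g(n)=\gamma+2\lambda+\sum_{k=3}^K\min\{\lambda,\gamma\pi_k\}. \tag{3}$$

The following assumption is in force in all results below.

**Assumption 3.1.** The width satisfies $D\ge N+K$. Moreover,

$$\ell_0:=6\gamma+\frac{4\lambda}{1-\pi_1}<\log2,\qquad \beta m\ge6K^2\mathcal F^\star,\quad\text{where } m:=-\log(e^{\ell_0}-1).$$

The two inequalities hold for any fixed $\beta$ once $\gamma$ and $\lambda$ are small. For ten balanced classes, one example is $\beta=5\cdot10^{-4}$, $\gamma=5\cdot10^{-6}$, $\lambda=2\cdot10^{-7}$. They also eventually hold when all three coefficients tend to zero in fixed proportions, which includes uniform weight decay $\beta=\lambda$. They require no lower bound on $\pi_K$.

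The width condition and the distinctness of the inputs are used only to construct near-optimal networks. The lower bounds hold for all inputs in the unit ball. Thus the $x_i$ may also be free features, or the outputs of a jointly trained, unpenalized, normalized backbone that can keep the samples distinct.

**Theorem 3.2 (Balanced setting).** Let $\pi_k=1/K$ for all $k\le K$.

If $\gamma>K\lambda$, then $\inf\mathcal F=\gamma+K\lambda$. Along every minimizing sequence there are vectors $\mu_k$ with the following properties.

- $\mathcal{NC}1$: $\|u_i-\mu_{y_i}\|\to0$ for every $i$.
- $\mathcal{NC}2$: The $\mu_k$ are orthonormal, so after centering they form a simplex ETF.
- $\mathcal{NC}3$: $\|W-\sum_k\mu_k\mu_k^T\|_F\to0$. A stationary classifier is also aligned with the $\mu_k$, as in Proposition 4.3(b).

If $\gamma<K\lambda$, then $\inf\mathcal F=2\lambda+2\gamma(1-1/K)$. Along every minimizing sequence the normalized features approach a two-dimensional subspace, so no such sequence collapses.

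This is the equal-frequency case of Theorems 4.1 and 4.2 and Proposition 4.3.

## 4 Comparison under imbalanced setting

For comparison, we first recall why explicit networks suffer the minority collapse of [5]. Consider a minimizer in Section 3.1 with decay $\beta$ on $V$ and softmax probabilities $p_{ik}$. Stationarity gives

$$2\beta(v_k-v_l)=\frac1N\sum_i\big(\mathbf 1_{y_i=k}-\mathbf 1_{y_i=l}-p_{ik}+p_{il}\big)z_i.$$

Take the inner product with $v_k-v_l$ and use $(p_{ik}-p_{il})(v_k-v_l)^Tz_i\ge0$. This yields $\|v_k-v_l\|\le M(\pi_k+\pi_l)/(2\beta)$. At any fixed depth, two sufficiently rare classes therefore receive almost equal probabilities on every input.

The DEQ behaves differently. Write $\xi=\mathcal F-\mathcal F^\star$.

**Theorem 4.1 (Optimal value and absence of minority collapse).** For arbitrary class frequencies, $\inf\mathcal F=\mathcal F^\star$, and every network satisfies

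$$\mathcal L+\beta R\le2\xi.$$

In particular, the loss of every sample tends to zero along every minimizing sequence.

The infimum is not attained. Under the constraint $\|W\|_{\rm op}\le1-\tau$, global minimizers exist and have $\xi=O(\sqrt\tau\log(1/\tau))$ as $\tau\to0$, with a constant depending on the data.

**Theorem 4.2 (Geometry under arbitrary imbalance).** Suppose that $\pi_r>\lambda/\gamma>\pi_{r+1}$ for some $2\le r\le K$. Put

$$\Delta=\min\{\gamma\pi_r-\lambda,\ \lambda-\gamma\pi_{r+1},\ \gamma\pi_K\},\qquad\delta=\xi/\Delta.$$

There are absolute constants $c,C>0$ such that every network with $K^2\delta\le c$ admits vectors $\mu_1,\dots,\mu_r$ with the following properties.

- $\mathcal{NC}1$: For every $k\le r$, $\ \mathbb E_k\|u_i-\mu_k\|^2\le CK^2\delta$.
- $\mathcal{NC}2$: The $\mu_k$ are nonnegative unit vectors with disjoint supports.
- $\mathcal{NC}3$ for the feedback: $\ \|W-\sum_{k\le r}\mu_k\mu_k^T\|_F^2\le CK^2\delta$.
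- Superposition: For every $r<k\le K$,

$$\mathbb E_k\ \min_{a<b\le r}\ \min_{s,t\ge0}\|u_i-s\mu_a-t\mu_b\|^2\le CK^2\delta.$$

Along a minimizing sequence, $\|J_i\|_F^2$ tends to $1$ if $y_i\le r$ and to $2$ otherwise.

The threshold has a simple meaning. A private direction for class $k$ costs $\lambda$. Using two existing directions instead costs one additional unit of squared Jacobian norm per sample, which is $\gamma\pi_k$ in total. The theorems show that no distributed representation beats the cheaper of these two options.

The setting of [1] has $K_A$ majority classes of frequency $\pi_A$ and minority classes of frequency $\pi_B$. If $K_A\ge2$ and $\pi_B<\lambda/\gamma<\pi_A$, the majority classes form an orthonormal frame. The minority samples lie on the arcs between its vertices and remain correctly classified.

**Proposition 4.3 (Dimension and self-duality).** Consider a minimizing sequence.

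(a) If $\pi_{r+1}<\lambda/\gamma$ for some $2\le r<K$, all normalized features approach a subspace of dimension $r$, depending on the network.

(b) If $\pi_K>\lambda/\gamma$ and $\nabla_V\mathcal F=0$ along the sequence, then $V/\|V\|_F$ approaches the set

$$\Big\{\sum_ka_k\big(e_k-\tfrac1K\mathbf 1\big)\mu_k^T:\ a_1,\dots,a_K\ge0\Big\}.$$

In (b), row $k$ equals $a_k\mu_k$ up to a common shift that the softmax ignores. The stationarity condition holds for the constrained minimizers in Theorem 4.1.

It follows that **every minimizing sequence collapses if $\gamma\pi_K>\lambda$, and none does if $\gamma\pi_K<\lambda$.** At equality, Appendix B gives one that does not collapse.

Finally, collapse does not depend on contractivity. The next result also covers monotone DEQs [18] and layers with several equilibria.

**Theorem 4.4 (Unrestricted feedback).** Minimize (2) over all $U,V,W$ and all solutions $z_i$ of (1). If $\gamma\pi_K>3\lambda$, the infimum is $\gamma+K\lambda$ and every minimizing sequence collapses.

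The proofs are in Appendices A–D.

## 5 Conclusion

For a Jacobian-regularized ReLU DEQ, the ratio $\lambda/\gamma$ decides which classes receive their own feature direction. Frequent classes collapse, and rare classes are fitted in superposition.

The results have limits. They concern near-optimal networks on the training set, and do not address training dynamics or test error. They describe feature directions, not norms. The optimum is approached as $\|W\|_{\rm op}\to1$, so the advantage on rare classes is paid for by a smaller stability margin. Without contractivity, the range $\lambda<\gamma\pi_K\le3\lambda$ remains open.

## Appendix A. Lower bound of the objective

### A.1 Different classes need different amplified directions

Call sample $i$ *fitted* if $\ell_i\le\ell_0$. By the definition of $m$, a fitted sample satisfies $(v_{y_i}-v_l)^Tz_i\ge m>0$ for all $l\ne y_i$. Put

$$\eta=\frac{\sqrt2\,\|U\|_F\|V\|_F}{m}\le\frac{R}{\sqrt2\,m}. \tag{4}$$

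Singular values are denoted $\sigma_1\ge\sigma_2\ge\cdots$. The next lemma does not use contractivity.

**Lemma A.1.** A fitted sample with normalized feature $u$ and support $S$ satisfies

$$u^TWu\ge1-\eta,\qquad\|W_Su\|^2\ge1-2\eta,\qquad\|u_O\|\le\|W_O\|_F+\eta\quad(O\subseteq S). \tag{5}$$

Two fitted samples with different labels, supports $S,S'$ and Jacobians $J,J'$ satisfy

$$\sigma_1^2(W_{S\cup S'})+\sigma_2^2(W_{S\cup S'})\ge2-4\eta, \tag{6}$$

$$\|W_{S\cap S'}\|_F^2\le\|J\|_F^2+\|J'\|_F^2-2+4\eta. \tag{7}$$

*Proof.* Put $h=Ux/\|z\|$. By homogeneity $u=\operatorname{ReLU}(Wu+h)$, so $u=W_Su+h_S$. Since $m\le\sqrt2\|V\|_F\|z\|$, we have $\|h\|\le\eta$. This proves (5).

Mark the second sample by primes. Let $\rho=u^Tu'\ge0$ and $d=u'-\rho u$, so that $d\perp u$. The two margin inequalities give

$$\sqrt2\,\|V\|_F\|d\|\ge(v_{y'}-v_y)^Td\ge m\Big(\frac1{\|z'\|}+\frac\rho{\|z\|}\Big).$$

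Hence $d\ne0$ and $\|h'-\rho h\|\le\eta\|d\|$. Because $\rho\ge0$,

$$d=\operatorname{ReLU}(Wu'+h')-\operatorname{ReLU}(\rho Wu+\rho h).$$

ReLU is $1$-Lipschitz in each coordinate, and $d$ vanishes outside $S\cup S'$. Therefore $\|d\|\le\|W_{S\cup S'}d\|+\eta\|d\|$.

So $W_{S\cup S'}$ maps each of the orthonormal vectors $u$ and $d/\|d\|$ to a vector of squared norm at least $1-2\eta$. Ky Fan's maximum principle gives (6). Inclusion–exclusion on the rows gives (7). ∎

### A.2 Determinantal rounding

We use the following classical fact [15].

**Fact.** Let $\Sigma$ be a symmetric $D\times D$ matrix with $0\preceq\Sigma\preceq I$. There is a random set $B\subseteq[D]$ with $\mathbb P(S\subseteq B)=\det\Sigma[S,S]$ for all $S$. For each $S$, the size $|B\cap S|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $\Sigma[S,S]$.

Contractivity allows us to take $\Sigma=WW^T$. Then

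$$\mathbb E|B\cap S|=\|W_S\|_F^2,\qquad\mathbb P(|B\cap S|<q)\le\sum_{j\le q}\big(1-\sigma_j^2(W_S)\big). \tag{8}$$

Independently of $B$, draw a uniform sample $i_k$ from each class $k$, and put $T_k=B\cap S_{i_k}$. By (8) we have the exact identity

$$\mathcal F=\beta R+\mathbb E\Big[\lambda|B|+\sum_k\pi_k\big(\gamma|T_k|+\ell_{i_k}\big)\Big]. \tag{9}$$

Call $k$ fitted if $i_k$ is fitted. Let $\Omega$ be the event that $|T_k|\ge1$ for all fitted $k$, and $|T_k\cup T_l|\ge2$ for all distinct fitted $k,l$. Conditioning on the samples and using (5), (6) and (8), we get

$$\mathbb P(\Omega^c)\le2K\eta+4\binom K2\eta=2K^2\eta\le\frac{\beta R}{4\mathcal F^\star}. \tag{10}$$

The last step uses (4) and Assumption 3.1.

Define $n=\max\{|B|,2\}$. Let $t_k=|T_k|$ if $k$ is fitted and $t_k=3$ otherwise. Put

$$G=\{k:t_k=1\},\qquad\Phi=\lambda n+\gamma\sum_k\pi_kt_k.$$

On $\Omega$, the sets $T_k$ with $k\in G$ are distinct singletons in $B$. Hence $|G|\le n$, and all other $t_k$ are at least $2$. Therefore

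$$\Phi\ge g(n)\ge\mathcal F^\star\quad\text{on }\Omega. \tag{11}$$

**Lemma A.2.** Every contractive network satisfies

$$\xi\ge\tfrac12\mathcal L+\tfrac12\beta R+\mathbb E\big[\mathbf 1_\Omega(\Phi-\mathcal F^\star)\big]+\mathbb E\big[\mathbf 1_{\Omega^c}(\mathcal F^\star+\lambda|B|)\big]. \tag{12}$$

*Proof.* Let $X=\lambda|B|+\sum_k\pi_k(\gamma|T_k|+\ell_{i_k}/2)$. By (9), $\mathcal F=\beta R+\mathcal L/2+\mathbb EX$.

We claim that $X\ge\Phi$ on $\Omega$. An unfitted class has $\ell_{i_k}/2>3\gamma+2\lambda/(1-\pi_1)$, and the first summand pays for $t_k=3$. If two classes are fitted, then $n=|B|$ and the claim follows. Otherwise the unfitted classes have total frequency at least $1-\pi_1$. The second summand then supplies $2\lambda\ge\lambda(n-|B|)$.

On $\Omega^c$ we use $X\ge\lambda|B|$. Thus

$$\xi\ge\tfrac12\mathcal L+\beta R+\mathbb E[\mathbf 1_\Omega(\Phi-\mathcal F^\star)]+\mathbb E[\mathbf 1_{\Omega^c}(\lambda|B|-\mathcal F^\star)].$$

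By (10), $\beta R/2\ge2\mathcal F^\star\,\mathbb P(\Omega^c)$, which gives (12). ∎

All terms on the right of (12) are nonnegative, so $\mathcal L+\beta R\le2\xi$. Since $\mathcal L>0$, the value $\mathcal F^\star$ is never attained. From (4) and Assumption 3.1 we also obtain

$$\eta\le\frac{\xi}{4K^2\mathcal F^\star}. \tag{13}$$

## Appendix B. Matching construction and proof of Theorem 4.1

Let $r=\max\{2,\#\{k:\gamma\pi_k>\lambda\}\}$, so that $g(r)=\mathcal F^\star$. For $k\le r$, take the code $c_k=e_k\in\mathbb R^r$. For $k>r$, take any distinct nonnegative unit vectors $c_k\in\mathbb R^r$ with exactly two nonzero entries. Put $\kappa=1-\max_{k\ne l}c_k^Tc_l>0$. Let $\tilde c_k$ be $c_k$ with each zero replaced by $-1$.

We read the data by the triangular interpolation of [17]. Choose a vector $a$ such that the numbers $a^Tx_i$ are distinct. After reordering the samples, choose thresholds

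$$b_1<a^Tx_1<b_2<\dots<b_N<a^Tx_N.$$

Using the constant input coordinate, define $A$ by $(Ax_i)_j=a^Tx_i-b_j$. The vectors $\phi_i=\operatorname{ReLU}(Ax_i)\in\mathbb R^N$ form an invertible triangular matrix. Hence there is $Q$ with $Q\phi_i=\tilde c_{y_i}$ for all $i$. By scaling $A$ up, we may assume $\|Q\|_{\rm op}\le1$.

For $0<\tau\le1/3$ and $s>0$, use $r+N$ neurons, set all other weights to zero, and take

$$W=\begin{pmatrix}(1-2\tau)I_r&\sqrt\tau\,Q\\0&0\end{pmatrix},\qquad U=\begin{pmatrix}0\\sA\end{pmatrix},\qquad v_k=\begin{pmatrix}sc_k\\0\end{pmatrix}.$$

Then $\|W\|_{\rm op}^2\le(1-2\tau)^2+\tau\le(1-\tau)^2$. Substitution in (1) shows that

$$z_i=\Big(\frac{s}{2\sqrt\tau}\,c_{y_i},\ s\phi_i\Big).$$

Only $r$ rows of $W$ are nonzero, and each has norm less than one. So $\|W\|_F^2\le r$ and $\|J_i\|_F^2\le|\operatorname{supp}c_{y_i}|$. These two penalties together cost at most $g(r)$.

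Every margin is at least $\kappa s^2/(2\sqrt\tau)$. Choosing $s^2=\sqrt\tau\log(1/\tau)/\kappa$ gives

$$\xi\le K\sqrt\tau+\beta\big(\|A\|_F^2+K\big)\frac{\sqrt\tau\log(1/\tau)}{\kappa}.$$

With Appendix A, this proves $\inf\mathcal F=\mathcal F^\star$. Also $u_i\to(c_{y_i},0)$, so every such choice of codes is the limit of a minimizing sequence.

On $\{\|W\|_{\rm op}\le1-\tau\}$, the equilibrium is continuous in the parameters, so each indicator $\mathbf 1[(z_i)_j>0]$ is lower semicontinuous. Thus $\mathcal F$ is lower semicontinuous and has bounded sublevel sets. A minimizer therefore exists, and it is at least as good as the network above. This completes the proof of Theorem 4.1. ∎

## Appendix C. $\mathcal{NC}$ analysis

### C.1 Proof of Theorem 4.2

All implied constants are absolute. Put $\varepsilon=K\sqrt\delta$, which is small by the choice of $c$. Let $t_k^\star=1$ for $k\le r$ and $t_k^\star=2$ for $k>r$.

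**Step 1: The random code is nearly optimal.** Here $\mathcal F^\star=g(r)$. On $\Omega$, expanding $\Phi$ gives

$$\Phi-\mathcal F^\star=\lambda(n-|G|)+\sum_{k\in G\triangle[r]}|\gamma\pi_k-\lambda|+\gamma\sum_{k\notin G}\pi_k(t_k-2).$$

Define

$$Y=(n-|G|)+|G\triangle[r]|+\sum_{k\notin G}(t_k-2)\ \text{ on }\Omega,\qquad Y=2+|B|\ \text{ on }\Omega^c.$$

Since $\Delta\le\lambda$ and $\mathcal F^\star\ge2\lambda$, inequality (12) gives $\mathbb EY\le\delta$.

On both events $Y\ge|B|-r$. For an unfitted $k$ we have $Y\ge1$, and for a fitted $k$ we have $Y\ge\big||T_k|-t_k^\star\big|$. By (8), Jensen's inequality and (13),

$$\|W\|_F^2\le r+\delta,\qquad\mathbb E_k\mathbf 1_{\rm unfitted}\le\delta,\qquad\mathbb E_k\Big[\mathbf 1_{\rm fitted}\big|\|J_i\|_F^2-t_k^\star\big|\Big]\le\delta,\qquad\eta\le\delta. \tag{14}$$

As the dataset is finite, this proves the assertion about the limits of $\|J_i\|_F^2$.

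**Step 2: Construction of the frame.** By (14) and Markov's inequality, each class $k\le r$ contains a fitted sample with $\|J\|_F^2\le1+2\delta$. Fix one, and call its normalized feature $u^k$ and its support $S^k$. By (7), $\|W_{S^k\cap S^l}\|_F^2\le8\delta$ for $k\ne l$.

Let $O_k=S^k\cap\bigcup_{l\ne k}S^l$. By (5), $\|u^k_{O_k}\|\le\sqrt{8K\delta}+\delta$. Set these coordinates of $u^k$ to zero and renormalize to obtain $\mu_k$. The $\mu_k$ are nonnegative unit vectors with disjoint supports, and $\|\mu_k-u^k\|^2=O(K\delta)$. This proves $\mathcal{NC}2$.

**Step 3: The feedback is nearly a projector.** The quadratic form $q(a)=\|a\|^2-a^TWa$ satisfies $0\le q(a)\le2\|a\|^2$. By (5), $q(u^k)\le\eta$. Hence

$$q(\mu_k)\le2q(u^k)+2q(\mu_k-u^k)=O(K\delta).$$

With $P=\sum_{k\le r}\mu_k\mu_k^T$, we get

$$\|W-P\|_F^2=\|W\|_F^2-r+2\sum_{k\le r}q(\mu_k)=O(\varepsilon^2).$$

This proves $\mathcal{NC}3$.

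**Step 4: The remaining samples.** Take a fitted sample of any class $k$ with $\|J\|_F^2\le t_k^\star+\frac12$. By (14), this excludes at most a fraction $3\delta$ of the class. Let $u$ be its normalized feature and $S$ its support.

By (5) and contractivity, $\|u-Wu\|^2\le2\eta$. Hence $\|u-Pu\|=O(\varepsilon)$. For $a\le r$, put $\alpha_a=\mu_a^Tu\ge0$ and $\omega_a=\|(\mu_a)_S\|^2$. Since $u$ vanishes outside $S$ and the $\mu_a$ have disjoint supports,

$$\sum_a\alpha_a^2(1-\omega_a)=\|(Pu)_{S^c}\|^2=O(\varepsilon^2). \tag{15}$$

Moreover,

$$\sum_a\omega_a=\|P_S\|_F^2\le\big(\|J\|_F+O(\varepsilon)\big)^2\le t_k^\star+\tfrac23.$$

The set $H=\{a:\omega_a>8/9\}$ therefore has at most $t_k^\star$ elements. By (15), $\sum_{a\notin H}\alpha_a^2=O(\varepsilon^2)$, so

$$\Big\|u-\sum_{a\in H}\alpha_a\mu_a\Big\|=O(\varepsilon).$$

For $k>r$, this is the required approximation by two directions.

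For $k\le r$ and $a\ne k$, apply (7) to our sample and the fixed sample of class $a$. Since $\operatorname{supp}\mu_a\subseteq S^a$,

$$\sqrt{\omega_a}\le\|P_{S\cap S^a}\|_F\le\sqrt{\tfrac12+6\delta}+O(\varepsilon)<\sqrt{8/9}.$$

Thus $H\subseteq\{k\}$. As $u$ is a unit vector, $\|u-\mu_k\|=O(\varepsilon)$.

The excluded samples add at most $12\delta$ to either class average. This proves $\mathcal{NC}1$ and the superposition bound. ∎

### C.2 Proof of Proposition 4.3

(a) For $n\ge r$ we have $g(n)-g(r)\ge(\lambda-\gamma\pi_{r+1})(n-r)$. By (8), (11) and (12),

$$\|W\|_F^2\le r+\frac{\xi}{\lambda-\gamma\pi_{r+1}}.$$

Hence $\sigma_{r+1}^2(W)\le r/(r+1)+o(1)$. Eventually every sample is fitted. Let $u_\perp$ be the component of its normalized feature orthogonal to the top $r$ right singular vectors of $W$. By (5),

$$1-2\eta\le\|Wu\|^2\le1-\big(1-\sigma_{r+1}^2(W)\big)\|u_\perp\|^2.$$

Since $\eta\to0$, we get $u_\perp\to0$.

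(b) Let $\tilde p_i$ be the softmax distribution of sample $i$ conditioned on the wrong classes. Stationarity reads

$$2\beta V=\frac1N\sum_i(1-p_{iy_i})\|z_i\|\,(e_{y_i}-\tilde p_i)u_i^T.$$

So $V$ is a positive multiple of a convex combination of the matrices $(e_{y_i}-\tilde p_i)u_i^T$.

From any subsequence, extract one along which the convex weights, the $\tilde p_i$ and the $\mu_k$ converge. By Theorem 4.2 with $r=K$, the combination converges to

$$\hat V=\sum_ka_k(e_k-\bar p_k)\mu_k^T,\qquad a_k\ge0,\quad\sum_ka_k=1.$$

When $a_k>0$, the vector $\bar p_k$ is a limit of weighted averages of the $\tilde p_i$ over class $k$. In particular $\hat V\ne0$.

Suppose $a_k>0$ and $\bar p_{kl}>\bar p_{kl'}$ for two wrong classes $l,l'$. Then $(\hat V\mu_k)_l<(\hat V\mu_k)_{l'}$. Eventually every sample of class $k$ has a smaller logit for $l$ than for $l'$, so $\tilde p_{il}<\tilde p_{il'}$. Averaging and passing to the limit gives $\bar p_{kl}\le\bar p_{kl'}$, a contradiction.

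Thus $\bar p_k$ is uniform on the wrong classes, and $e_k-\bar p_k=\frac K{K-1}(e_k-\frac1K\mathbf 1)$. ∎

## Appendix D. Proof of Theorem 4.4

Here $\mathcal F^\star=\gamma+K\lambda$, and Appendix B gives the upper bound. For the lower bound, it suffices to consider networks with $\mathcal F\le\frac{21}{20}\mathcal F^\star$. For these, $\beta R\le\mathcal F$, (4), Assumption 3.1 and $K\ge3$ give $\eta\le1/72$.

Choose one sample from each class, and index these samples by $k$. Call $k$ *tight* if it is fitted and $\|J_k\|_F^2<4/3$. For distinct tight $k,l$, inequalities (5) and (7) give

$$0\le u_k^Tu_l\le\Big(\sqrt{\tfrac23+4\eta}+\eta\Big)^2\le\tfrac34.$$

The Gram matrix of any $t\ge1$ tight features therefore has norm at most $1+\frac34(t-1)$. So each row $w_j$ of $W$ satisfies

$$\sum_{k\text{ tight}:\ j\in S_k}\big(4(w_j^Tu_k)^2-3\|w_j\|^2\big)\le\|w_j\|^2.$$

Sum over $j$ and use (5). A fitted class that is not tight has $4-3\|J_k\|_F^2\le0$, so we may include it in the sum. This gives

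$$\|W\|_F^2\ge\sum_{k\text{ fitted}}\big(4-3\|J_k\|_F^2\big)-8K\eta\ge\sum_{k\text{ fitted}}(1-3\zeta_k)-8K\eta,$$

where $\zeta_k=\|J_k\|_F^2-1+2\eta\ge0$.

An unfitted class has $\pi_k\ell_k/2\ge3\gamma\pi_k\ge\lambda+\gamma\pi_k$. Consequently,

$$\lambda\|W\|_F^2+\sum_k\pi_k\big(\gamma\|J_k\|_F^2+\tfrac12\ell_k\big)\ge\mathcal F^\star-8\mathcal F^\star\eta+\sum_{k\text{ fitted}}(\gamma\pi_k-3\lambda)\zeta_k.$$

Average over the chosen samples. By (4) and Assumption 3.1, $\beta R/2\ge8\mathcal F^\star\eta$. Hence

$$\xi\ge\tfrac12\mathcal L+\tfrac12\beta R+\sum_k(\gamma\pi_k-3\lambda)\,\mathbb E_k[\mathbf 1_{\rm fitted}\,\zeta]\ge0.$$

This proves that the infimum is $\mathcal F^\star$.

Along a minimizing sequence, the same inequality shows that all samples are eventually fitted, that $\mathcal L,R,\eta\to0$, and that $\|J_i\|_F^2\to1$. By (2), $\|W\|_F^2\to K$. By (5) and (7), normalized features with different labels become orthogonal.

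Take any subsequential limit of $W$ and the $u_i$. It satisfies $u_i^TWu_i\ge1$ for all $i$. Choose one limiting feature $\mu_k$ from each class and put $P=\sum_k\mu_k\mu_k^T$. Then

$$\|W-P\|_F^2\le K-2K+K=0.$$

So $u_i^TPu_i\ge1$, and each $u_i$ lies in the span of the $\mu_k$. It is a nonnegative unit vector orthogonal to every $\mu_l$ with $l\ne y_i$. Hence $u_i=\mu_{y_i}$.

Every subsequential limit has this form, so by compactness the sequence collapses. ∎
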